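# Technical Note—A Short Proof of the Rate-Optimal Sampling Allocation for Linear Belief Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Ryzhov (2023) found a closed-form sampling allocation for linear regression under which the probability of misranking two covariate vectors decays at the fastest exponential rate. We give a short proof of its optimality. The set of erroneous estimates contains the corners of one face of a cube centered at the true coefficient vector. Averaged over these corners, the rate function depends on the allocation only through the total budget. This bounds the rate of every allocation at once, and a one-line calculation shows that the proposed allocation attains the bound. The proof uses no spectral analysis, discretization, or Lagrange multipliers. It covers all positive definite design matrices and every tolerance in $(0,1)$, and it shows that the optimal matrix is unique.

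**Keywords:** optimal learning • linear regression • large deviations • experimental design

## 1. Introduction

Let a response $y$ depend on a covariate vector $x\in\mathbb R^d$ through

$$y=\beta^\top x+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2), \tag{1}$$

and call $\beta^\top x$ the value of $x$. An experimenter observes responses at $n$ chosen points of the unit sphere, estimates $\beta$ by least squares, and ranks covariate vectors by their estimated values. The question is where to sample so that the probability of a significant ranking error vanishes as quickly as possible.

In the simulation literature, Glynn and Juneja (2004) used large deviations theory to answer this type of question for finitely many alternatives. Zhou and Ryzhov (2023) treated the continuous model (1). Their main result is that the budget should be spread over an orthonormal basis containing $\beta$, with one explicit share for $\beta$ and equal shares for the other basis vectors. Their derivation, the only one known to us, has three stages. First, the Gärtner–Ellis theorem and a convex program give the error exponent. Next, a resolvent equation and the Courant–Fischer theorem are used to argue, for tolerances tending to zero, that $\beta$ should be an eigenvector of the design matrix. Finally, with that structure imposed, the eigenvalues are found by constructing a solution of the Karush–Kuhn–Tucker conditions for growing finite families of comparisons.

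Related criteria arise in best-arm identification for linear bandits (Soare et al. 2014, Fiez et al. 2019). For finitely many arms, the two equivalent forms of the criterion that we use appear in Jedra and Proutiere (2020, lemma 1). That paper also studies the sphere, and Maiti et al. (2026) study the ball, but they consider a different error event and determine sample complexity only up to constant factors. Degenne et al. (2020), following Chernoff (1959), view allocation as a game in which any probability distribution over wrong parameter values bounds the performance of every design. Dual bounds of this kind are also classical in experimental design (Pukelsheim 1980, Dette et al. 1995).

In this note, we exhibit a distribution for which that bound is exact and can be evaluated by inspection: the uniform distribution on the corners of one face of a cube. Cubes of alternatives are familiar from minimax lower bounds (Assouad 1983). The only property we need is that a quadratic form averages to its trace over sign vectors, the identity behind the estimator of Hutchinson (1989). Our contribution is the observation that this single average replaces both the second and the third stage described above. It also avoids the usual symmetry reduction of design theory (Pukelsheim 2006), which would require a concavity argument, a description of the invariant matrices, and a remaining scalar optimization.

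Section 2 derives the error exponent directly from the normal density, so that no result of Zhou and Ryzhov (2023) or of large deviations theory is assumed. Section 3 proves the main result.

## 2. Large Deviations of the Least Squares Estimator

We use the setting of Zhou and Ryzhov (2023). Let $d\ge2$, $\|\beta\|=1$, and $\sigma>0$, and write $\mathbb S^d_{++}$ for the set of symmetric positive definite $d\times d$ matrices. The covariates $x_1,x_2,\ldots$ are deterministic and satisfy

$$A_n:=\frac1n\sum_{m=1}^n x_mx_m^\top\longrightarrow A\in\mathbb S^d_{++}. \tag{2}$$

The responses follow (1) with independent noise terms $\varepsilon_m$. For large $n$, the matrix $A_n$ is invertible and the least squares estimator is

$$b_n=\beta+(nA_n)^{-1}\sum_{m=1}^n x_m\varepsilon_m\ \sim\ \mathcal N\!\left(\beta,\ \frac{\sigma^2}{n}A_n^{-1}\right). \tag{3}$$

### 2.1. Rates for Error Events

Define

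$$Q_A(u)=(u-\beta)^\top A(u-\beta),\qquad I(u)=\frac{Q_A(u)}{2\sigma^2}.$$

The first result is Laplace's method applied to (3). Essential infima refer to Lebesgue measure.

**Theorem 1.** *For every Borel set $E\subseteq\mathbb R^d$,*

$$\lim_{n\to\infty}\frac1n\log P(b_n\in E)=-\operatorname*{ess\,inf}_{u\in E}I(u).$$

*If $E$ lies in the closure of its interior, the essential infimum equals the infimum.*

**Proof.** If $E$ has volume zero, both sides equal $-\infty$. Otherwise, let $a<\infty$ be the essential infimum and fix $\eta\in(0,1)$. Then $I\ge a$ almost everywhere on $E$, and $F=E\cap\{I<a+\eta\}$ has positive, finite volume.

By (3), $b_n$ has density $c_ne^{-nI_n}$, where $I_n=Q_{A_n}/(2\sigma^2)$ and $c_n=(n/(2\pi\sigma^2))^{d/2}(\det A_n)^{1/2}=e^{o(n)}$. For large $n$, (2) gives $(1-\eta)I\le I_n\le(1+\eta)I$ on all of $\mathbb R^d$, and hence

$$c_n\operatorname{vol}(F)\,e^{-n(1+\eta)(a+\eta)}\ \le\ P(b_n\in E)\ \le\ c_n\,e^{-(n(1-\eta)-1)a}\int_{\mathbb R^d}e^{-I(u)}\,du .$$

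The integral is finite. Take logarithms, divide by $n$, and let $n\to\infty$ and then $\eta\to0$.

If $E$ lies in the closure of its interior, every neighborhood of a point $u\in E$ meets $E$ in positive volume. Continuity then gives $a\le I(u)$, which proves the last claim. Q.E.D.

The essential infimum lies between the infima over the closure and over the interior of $E$, so Theorem 1 contains the full large deviations principle for $b_n$. Theorem 1 of Zhou and Ryzhov (2023) is written with the ordinary infimum. That form needs a condition on $E$, because a single point has probability zero, but it is valid for all the sets used in their allocation problem.

These sets are unions of half-spaces. Let $v=x^*-x$ be the difference of two covariate vectors, with $\beta^\top v>0$. The estimate fails to rank $x^*$ above $x$ exactly when it falls in

$$E_v=\{u\in\mathbb R^d:u^\top v\le0\}.$$

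**Proposition 1.** *If $\beta^\top v>0$, then*

$$\min_{u\in E_v}Q_A(u)=R_A(v):=\frac{(\beta^\top v)^2}{v^\top A^{-1}v},$$

*and $A(\beta-u)$ is a multiple of $v$ at any minimizer $u$.*

**Proof.** For $u\in E_v$, the Cauchy–Schwarz inequality gives

$$0<\beta^\top v\le(\beta-u)^\top v\le\sqrt{Q_A(u)}\,\sqrt{v^\top A^{-1}v}.$$

Both weak inequalities are equalities at $u=\beta-\frac{\beta^\top v}{v^\top A^{-1}v}A^{-1}v\in E_v$. Equality in the last one requires $A(\beta-u)$ to be a multiple of $v$. Q.E.D.

### 2.2. The Allocation Problem

Fix a tolerance $\delta\in(0,1)$. The comparisons of interest, and the estimates that get at least one of them wrong, form the sets

$$V_\delta=\{v:\|v\|=1,\ \beta^\top v\ge\delta\},\qquad \mathcal E=\bigcup_{v\in V_\delta}E_v .$$

The set $\mathcal E$ is closed because $V_\delta$ is compact. As a union of half-spaces, it lies in the closure of its interior. Theorem 1 and Proposition 1 therefore give

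$$\lim_{n\to\infty}\frac1n\log P(b_n\in\mathcal E)=-\frac{\rho(A)}{2\sigma^2},\qquad\text{where}\quad \rho(A)=\min_{v\in V_\delta}R_A(v)=\min_{u\in\mathcal E}Q_A(u). \tag{4}$$

The same reasoning applies to any countable family $\{v_k\}\subseteq V_\delta$, with $\inf_kR_A(v_k)$ in place of $\rho(A)$. For the dense families used by Zhou and Ryzhov (2023), these two quantities coincide because $R_A$ is continuous on $V_\delta$.

Sampling on the unit sphere gives $\operatorname{tr}A=1$, and sampling in the unit ball gives $\operatorname{tr}A\le1$. The allocation problem is thus

$$\max\{\rho(A):A\in\mathbb S^d_{++},\ \operatorname{tr}A\le1\}. \tag{5}$$

## 3. Proving Optimality of the Allocation

Let $\Delta=\delta^2/(1-\delta^2)$. The proportions in equations (27)–(28) of Zhou and Ryzhov (2023) are

$$p=\frac{\sqrt{(d-1)\Delta}}{(d-1)+\sqrt{(d-1)\Delta}},\qquad q=\frac{1}{(d-1)+\sqrt{(d-1)\Delta}} .$$

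They satisfy

$$p+(d-1)q=1,\qquad p^2=\Delta(d-1)q^2=\Delta q(1-p). \tag{6}$$

Complete $\beta$ to any orthonormal basis $(\beta,\zeta_2,\ldots,\zeta_d)$. Giving the share $p$ to $\beta$ and the share $q$ to each $\zeta_i$ produces the matrix

$$A^*=p\,\beta\beta^\top+q\sum_{i=2}^d\zeta_i\zeta_i^\top ,$$

which has trace one and does not depend on the choice of the $\zeta_i$.

**Theorem 2.** *The matrix $A^*$ is the unique solution of (5), and $\rho(A^*)=p^2$. Consequently, the best attainable error exponent is $p^2/(2\sigma^2)$.*

**Proof.** Use coordinates in the basis above, so that $\beta=(1,0,\ldots,0)^\top$ and $A^*=\operatorname{diag}(p,q,\ldots,q)$.

*The matrix $A^*$ achieves $p^2$.* Every $v\in V_\delta$ is a unit vector with $v_1\ge\delta$. By (6),

$$\frac1{R_{A^*}(v)}=\frac1p+\frac{1-v_1^2}{q\,v_1^2}\le\frac1p+\frac1{q\Delta}=\frac1p+\frac{1-p}{p^2}=\frac1{p^2}.$$

Thus $\rho(A^*)\ge p^2$.

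*No feasible matrix does better.* Let $s=(1,\pm1,\ldots,\pm1)^\top$, with any choice of signs, and put $w=A^*s=(p,\pm q,\ldots,\pm q)^\top$. By (6), $\|w\|^2=p^2+p^2/\Delta=p^2/\delta^2$ and $s^\top w=1$. Therefore $w/\|w\|\in V_\delta$ and $(\beta-ps)^\top w=p-p=0$. This places $\beta-ps$ in $E_w\subseteq\mathcal E$, so every feasible $A$ satisfies

$$\rho(A)\le Q_A(\beta-ps)=p^2\,s^\top As. \tag{7}$$

Average (7) over all choices of signs. Each product $s_is_j$ with $i\ne j$ averages to zero, leaving

$$\rho(A)\le p^2\operatorname{tr}A\le p^2 .$$

Hence $A^*$ is optimal and $\rho(A^*)=p^2$. The exponent follows from (4).

*Uniqueness.* If a feasible $A$ has $\rho(A)=p^2$, then (7) is an equality for every $s$. So $s^\top As=1$, and $\beta-ps$ minimizes $Q_A$ on $E_w$. By Proposition 1, $As$ is a multiple of $w$, and the multiple is one because $s^\top As=s^\top w=1$. Thus $As=A^*s$ for all the vectors $s$. These span $\mathbb R^d$, so $A=A^*$. Q.E.D.

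Because $A^*$ has $\beta$ as an eigenvector, it is in particular optimal among matrices of that form, which is the conclusion of section 3 of Zhou and Ryzhov (2023). Theorem 2 also shows that restricting attention to that form loses nothing at any fixed $\delta\in(0,1)$.

The proof gives the proportions a geometric meaning. The estimates that make no error form a circular cone with axis $\beta$. Inflate a cube centered at $\beta$, with edges parallel to the basis vectors. Its corners first touch the boundary of the cone when its half-width is $p$, and the normals to the cone at these corners are $(p,\pm q,\ldots,\pm q)^\top$. The optimal design is the one whose ellipsoid $\{Q_A\le p^2\}$ is tangent to the cone at all of these corners.

## 4. Implementation and Comparison with Other Designs

Any deterministic sequence that visits $\beta,\zeta_2,\ldots,\zeta_d$ with limiting frequencies $p,q,\ldots,q$ satisfies (2) with limit $A^*$, and so attains the optimal exponent. One may also draw the covariates independently with these probabilities, and independently of the noise. Then (2) holds almost surely, and the same exponent applies conditionally on the covariates. Both schemes depend on $\beta$. Zhou and Ryzhov (2023) propose a sequential version that substitutes the current estimate, and they evaluate it numerically. Like their optimality result, Theorem 2 concerns allocations that do not react to the responses.

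Theorem 2 also gives a bound at each sample size. Let $x_1,\ldots,x_n$ be any fixed points of the unit ball that span $\mathbb R^d$. Applying the theorem to $A_n$ gives some $v\in V_\delta$ with $R_{A_n}(v)\le p^2$. By (3),

$$P(b_n\in\mathcal E)\ \ge\ P(b_n^\top v\le0)=\Phi\!\left(-\frac{\sqrt{nR_{A_n}(v)}}{\sigma}\right)\ \ge\ \Phi\!\left(-\frac{p\sqrt n}{\sigma}\right),$$

where $\Phi$ is the standard normal distribution function. The exponent $p^2/(2\sigma^2)$ therefore cannot be improved by fixed designs for which $A_n$ fails to converge.

Finally, equal sampling of an orthonormal basis gives $R_A(v)=(\beta^\top v)^2/d$ on $V_\delta$, and hence $\rho(A)=\delta^2/d$. The optimal exponent is larger by the factor

$$\frac{p^2}{\delta^2/d}=\frac{d}{\left(\delta+\sqrt{(d-1)(1-\delta^2)}\right)^2}.$$

This factor equals one at $\delta^2=1/d$, where $p=q$, and tends to $d/(d-1)$ as $\delta\to0$.

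## 5. Conclusion

The optimality of the Zhou–Ryzhov allocation follows from reading the error exponent in the two ways shown in (4). As a minimum over comparisons, it is bounded below at $A^*$ by substitution. As a minimum over erroneous estimates, it is bounded above for every design by an average over corners of a cube. The two bounds agree, which establishes the eigenvectors and the eigenvalues of the optimal design in a single step.
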